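# Synthetic Control Methods without a Spillover Structure or Pure Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control methods that allow for spillovers usually require the researcher to specify who is exposed, or to assume that most units are barely exposed. We show that neither is needed when the policy travels through the same channels as the treated unit's own shocks. The network is unknown, the equilibrium may be nonlinear, and every control may be affected. The covariance matrix of the untreated outcomes then bounds the spillovers of all units jointly. As a result, a penalized system of synthetic controls gives asymptotically unbiased estimates and valid intervals for the direct effect and each spillover effect. This holds for all but a few choices of the treated unit, at any ratio of units to periods. In the Gaussian model we obtain the exact bias–variance frontier over all estimators, in closed form and for every covariance matrix. The smallest variance compatible with asymptotic unbiasedness is the mean of the limiting eigenvalue distribution, and our estimator attains it in approximate factor models. Exceptional units are unavoidable under Gaussian shocks. In linear models with excess kurtosis, a pre-treatment cumulant bounds the spillover bias of a given unit and yields an interval that is valid for that unit.

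## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) predicts the untreated outcome of one unit from the outcomes of the others. The prediction is biased when the others respond to the policy. Cao and Dowd (2019) correct this bias by assuming that the vector of treatment and spillover effects is $A\gamma$ for a known matrix $A$. They fit a synthetic control for every unit and recover $\gamma$ from the post-treatment residuals. The unrestricted choice $A=I$ fails their rank condition, and their leading specification needs a *pure donor*, a unit known to be unaffected. A connected economy may have no such unit, and $A$ depends on a network that is rarely observed.

Cao and Dowd also warn that SCM is especially vulnerable when spillovers use the channels that make units move together, because the weights are then drawn to the most contaminated controls. This paper turns that circumstance into a source of identification. If the policy spreads like an ordinary shock to the treated unit, then spillovers of the same kind have been occurring throughout the pre-treatment sample, from every unit. The variance of a control must accommodate the shocks of all $N$ units, so only a few of them can move it by much.

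Specifically, let $\alpha^{(i)}$ be the vector of effects of treating unit $i$, and let $\Sigma$ be the covariance matrix of the untreated outcomes. In a linear model, a policy of at most $K$ standard deviations satisfies
$$
\sum_{i=1}^N \alpha^{(i)}\alpha^{(i)\prime}\preceq K^2\Sigma ,\tag{1}
$$
whatever the network. A version of (1) holds in monotone nonlinear equilibria, including those with cascades.

We obtain three results. First, all $N$ effects can be estimated without specifying $A$. We add a ridge penalty to the system of synthetic controls and use its post-treatment residuals as the estimates. They are asymptotically unbiased, and the end-of-sample test of Andrews (2003) is valid, for all but a few choices of the treated unit. With a penalty proportional to $N$, the number of units whose spillover bias exceeds a given tolerance is bounded independently of $N$.

Second, we determine exactly what an unknown network costs. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\Sigma$. In the Gaussian model, the best attainable pairs of variance and absolute bias, averaged over treated units and in the worst case over networks, are
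$$
V(c)=\frac1N\sum_{k=1}^N\min(\mu_k,c^2),\qquad \beta(c)=\frac KN\sum_{k=1}^N(\sqrt{\mu_k}-c)_+,\qquad c>0. \tag{2}
$$
No estimator, linear or not, improves on this curve. In large panels, variation associated with diverging eigenvalues can be removed at a vanishing cost in bias, and the remaining variation cannot.

Third, we ask whether a particular unit is one of the exceptions. Gaussian data cannot rule this out. In linear models with excess kurtosis, a fourth cumulant of the pre-treatment residual and the synthetic control bounds the spillover bias. This gives a valid interval for the given unit, even if it moves every control substantially.

The main assumption is that the policy enters through the treated unit's own equation and has bounded size relative to that unit's shocks. It is not appropriate for a policy that opens new channels between units.

The paper relates to three literatures. The first studies SCM with interference. Di Stefano and Mellace (2024) and Grossi et al. (2025) prespecify the exposed units, Sakaguchi and Tagawa (2026) use a spatial model with given weights, and O'Riordan and Gilligan-Lee (2025) screen donors by their forecast errors. The closest work is He et al. (2024). In a factor model with a known number of factors, they assume that a majority of controls is unaffected or, in large panels, that spillovers are weak on average outside a small set. Lemma 1 derives a restriction of the latter kind for most treated units. Our results need no factor model, and Theorem 4 allows spillovers that are neither sparse nor weak. Wei (2026) obtains identified sets from restrictions on spillovers supplied by the researcher.

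The second literature concerns unknown networks. Sävje et al. (2021) estimate average effects in experiments with many treated units, assuming a limit on the amount of interference. Pesaran and Yang (2020) show that a production network can have only a few dominant units, an observation close in spirit to (1). Treating a policy as a shock within the historical range follows Leeper and Zha (2003).

The third literature supplies our tools. Lemma 1 applies Bessel's inequality to the decomposition of Hoeffding (1948), as in the standard bound on influences of monotone functions (O'Donnell, 2014). Our lower bound uses a hardest one-dimensional subproblem, as in Donoho (1994) and Low (1995). The filter that attains (2) has the form of the trim transform of Ćevid et al. (2020), introduced for confounded regression. Ridge-penalized weights appear in Doudchenko and Imbens (2016) and Arkhangelsky et al. (2021). The use of cross-cumulants comes from independent component analysis (Comon, 1994).

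Section 2 presents the model. Section 3 studies estimation and efficiency, and Section 4 studies inference. Section 5 discusses extensions and limitations. All proofs are in the Supplement.

## 2 Model Specification

### 2.1 A Rubin model with equilibrium spillovers

We observe $N\ge2$ units in periods $1,\dots,T+1$. One unit is treated, in the last period. Let $Y_t(0)\in\mathbb R^N$ be the outcomes when no unit is treated, and write
$$
Y_{T+1}(0)=\Phi(\xi,\varepsilon_1,\dots,\varepsilon_N).
$$
Here $\varepsilon_i\in\mathbb R$ is unit $i$'s own shock, $\xi$ collects the history and any number of other shocks, and $\Phi$ is an unknown equilibrium map. Treating unit $i$ replaces $\varepsilon_i$ by a function $\varepsilon_i^*$ of $(\xi,\varepsilon_i)$. The observed outcome is then $Y_{T+1}=Y_{T+1}(0)+\alpha^{(i)}$, where
$$
\alpha^{(i)}=\Phi(\xi,\varepsilon_i^*,\varepsilon_{-i})-\Phi(\xi,\varepsilon_i,\varepsilon_{-i}).
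$$
The direct effect is $\alpha^{(i)}_i$, and $\alpha^{(i)}_j$ is the spillover on unit $j\neq i$. Both include all equilibrium feedback and may be random. We consider two conditions.

**Condition LN** (linear equilibrium). *Given $\xi$, the map $\Phi$ is affine in $(\varepsilon_1,\dots,\varepsilon_N)$, and $\varepsilon_i^*=\varepsilon_i+\theta_i$ for a constant $\theta_i$ with $|\theta_i|\le K\,\mathrm{sd}(\varepsilon_i\mid\xi)<\infty$.*

**Condition MN** (monotone equilibrium). *Given $\xi$, each coordinate of $\Phi$ is monotone in each $\varepsilon_i$, in a direction that does not depend on $\varepsilon_{-i}$, and $\varepsilon_i^*-\varepsilon_i$ does not change sign. The conditional law of $\varepsilon_i^*$ has a density $L_i$ with respect to that of $\varepsilon_i$, and $E[(L_i(\varepsilon_i)-1)^2\mid\xi]\le K^2$.*

**Assumption 1.** *(a) The pre-treatment outcomes are functions of $\xi$. Given $\xi$, the shocks $\varepsilon_1,\dots,\varepsilon_N$ are independent and $Y_{T+1}(0)$ has finite variance.*

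*(b) Condition LN or Condition MN holds for some $K>0$.*

Part (a) permits strong cross-sectional correlation, since correlated shocks can be placed in $\xi$. The researcher does not need to know $K$.

**Example 1** (Linear network). Let $Y_t=WY_t+DY_{t-1}+\Lambda f_t+\varepsilon_t$, with $W$, $D$ and $\Lambda$ unknown. The policy adds $\theta_i$ to equation $i$, so $\alpha^{(i)}=\theta_i(I-W)^{-1}e_i$, where $e_i$ is the $i$th unit vector. If $W$ is nonnegative and irreducible with spectral radius below one, every unit is affected.

**Example 2** (Contagion). Let $Y_{T+1}(0)$ be the smallest solution of $y_j=\lambda_j'f+\sum_lW_{jl}1\{y_l>0\}+\varepsilon_j$, with $W\ge0$ unknown. The solution is nondecreasing in each shock, and one shock can start a cascade. If the shocks are standard normal and the policy adds $\theta$, Condition MN holds with $K^2=e^{\theta^2}-1$.

### 2.2 A variance bound on spillovers

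Let $\bar\alpha^{(i)}=E[\alpha^{(i)}\mid\xi]$. The following lemma takes the place of a known spillover structure.

**Lemma 1.** *Under Assumption 1:*

*(a) $\sum_i\bar\alpha^{(i)}\bar\alpha^{(i)\prime}\preceq K^2\,\mathrm{Var}(Y_{T+1}(0)\mid\xi)$;*

*(b) $E[\,|\alpha_j^{(i)}|\mid\xi]=|\bar\alpha_j^{(i)}|$ for all $i,j$.*

*Conversely, if an $N\times N$ matrix $\Gamma$ satisfies $\Gamma\Gamma'\preceq K^2\Sigma$, some model satisfying Condition LN has $Y_t(0)$ i.i.d. $N(0,\Sigma)$ and $\alpha^{(i)}=\Gamma e_i$ for all $i$.*

The converse shows that (1) is sharp: Gaussian pre-treatment data place no further restriction on the effects.

## 3 An Asymptotically Unbiased Estimator

### 3.1 The proposed estimator

For each unit $j$, let $\mathcal W^{(j)}$ be either the *affine* set $\{w:w_j=0,\ \mathbf 1'w=1\}$ or the *simplex*, its nonnegative part. Fit
$$
(\widehat a_j,\widehat b_j)=\underset{a\in\mathbb R,\ b\in\mathcal W^{(j)}}{\arg\min}\ \frac1T\sum_{t=1}^T(y_{j,t}-a-Y_t'b)^2+c^2\|b\|^2 .
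$$
Stack the intercepts in $\widehat a$ and the weights as the rows of $\widehat B$. With simplex weights and $c=0$, this is the first stage of Cao and Dowd (2019). We estimate the whole effect vector by
$$
\widehat\alpha=(I-\widehat B)Y_{T+1}-\widehat a .
$$

**Assumption 2.** *$Y_t(0)=\eta_t\mathbf 1+X_t$, where the time effects $\eta_t$ are arbitrary functions of $\xi$. For constants $\sigma$ and $C_0$:*

*(a) $\{X_t\}$ is strictly stationary with positive definite covariance $\Sigma$, and $\Sigma_{jj}\le\sigma^2$ for all $j$;*

*(b) $E|w'(X_t-EX_t)|^8\le C_0(w'\Sigma w)^4$ for all $w$;*

*(c) for all $v,w$, the strong mixing coefficients $m_k$ of $\{(v'X_t,w'X_t)\}$ satisfy $\sum_{k\ge0}m_k^{1/2}\le C_0$;*

*(d) $0<c^2\le\sigma^2(N-1)$.*

Parts (a)–(c) impose no factor structure and no further bound on the eigenvalues of $\Sigma$. Throughout, $C$ denotes constants that depend only on $\sigma$ and $C_0$, which are held fixed in all limits.

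Let $b_j$ minimize $(e_j-b)'\Sigma(e_j-b)+c^2\|b\|^2$ over $\mathcal W^{(j)}$. Define
$$
h_j=e_j-b_j,\qquad u_{j,t}=h_j'(X_t-EX_t),\qquad r=\frac{N}{c^2\sqrt T}.
$$
The error $u_{j,t}$ has mean zero and does not depend on the treatment.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are numbers $\zeta_1,\dots,\zeta_N\ge0$ with*
$$
\frac1N\sum_{i=1}^N\zeta_i^2\le\frac{5K^2\sigma^4}{c^2}
$$
*such that, when unit $i$ is treated,*
$$
\max_{1\le j\le N}E\big|\widehat\alpha_j-\alpha_j^{(i)}-u_{j,T+1}\big|\le Cr+\zeta_i .
$$

Thus, if $r\to0$ and $K/c\to0$, every coordinate of $\widehat\alpha$ is asymptotically unbiased for all but $o(N)$ choices of the treated unit.

For example, take $c^2=\lambda(N-1)$ with fixed $\lambda\in(0,\sigma^2]$. Then $r\le2/(\lambda\sqrt T)$ regardless of $N$. At most $10K^2\sigma^4/(\lambda\epsilon^2)$ units have $\zeta_i>\epsilon$, however large the panel and however dense the network.

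### 3.2 The bias–variance frontier

The penalty gives up some pre-treatment fit. We now show how much must be given up.

Let $Y_t(0)$ be i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite and known, and let $\alpha^{(i)}=\Gamma e_i$. By Lemma 1, the possible effect matrices are those with $\Gamma\Gamma'\preceq K^2\Sigma$. A *rule* $\widetilde\alpha$ specifies, for each $i$, an arbitrary estimator $\widetilde\alpha_i$ of the direct effect, to be used when $i$ is treated. Define
$$
\mathsf{Bias}(\widetilde\alpha)=\sup_\Gamma\frac1N\sum_i\big|E_{\Gamma,i}\,\widetilde\alpha_i-\Gamma_{ii}\big|,\qquad
\mathsf{Var}(\widetilde\alpha)=\sup_\Gamma\frac1N\sum_i\mathrm{Var}_{\Gamma,i}(\widetilde\alpha_i).
$$
Let $H_c$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min(1,c/\sqrt{\mu_k})$. Recall $V(c)$ and $\beta(c)$ from (2).

**Theorem 2.** *(a) For every $\Sigma$ and $c>0$, the rule $\widetilde\alpha_i=e_i'H_cY_{T+1}$ has $\mathsf{Var}=V(c)$ and $\mathsf{Bias}=\beta(c)$.*

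*(b) For every $\Sigma$ and $c>0$, every rule with finite variance satisfies*
$$
\mathsf{Bias}(\widetilde\alpha)\ge\beta(c)+\frac Kc\sqrt{V(c)}\Big(\sqrt{V(c)}-\sqrt{\mathsf{Var}(\widetilde\alpha)}\Big).
$$
*In particular, $\mathsf{Var}(\widetilde\alpha)\le V(c)$ implies $\mathsf{Bias}(\widetilde\alpha)\ge\beta(c)$.*

*(c) Let $N\to\infty$ with $K$ fixed and $\Sigma_{jj}\le\sigma^2$. Suppose the empirical distribution of the eigenvalues converges weakly to $\nu$, and let $V^*=\int\mu\,d\nu(\mu)$. Then $\mathsf{Bias}(\widetilde\alpha)\to0$ implies $\liminf\mathsf{Var}(\widetilde\alpha)\ge V^*$.*

Parts (a) and (b) are exact for each $N$. Since $H_c$ is continuous in $\Sigma$, it can be estimated consistently when $N$ is fixed and $T\to\infty$. The next result relates the frontier to the estimator of Section 3.1.

**Proposition 1.** *Suppose Assumption 2 holds, the weights are affine, $c\to\infty$ and $c^2/N\to0$. Then*
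$$
\frac1N\sum_j\mathrm{Var}(u_{j,t})\le V(c)+o(1).
$$

The leading error in Theorem 1 therefore attains the bound $V^*$ whenever $V(c)\to V^*$.

### 3.3 The factor model as an example

Suppose $\Sigma=\Lambda\Lambda'+\Omega$, where $\Omega$ has bounded eigenvalues with a limiting distribution. Let $\Lambda$ have $F\ge1$ columns of any strength, with $F=o(\min(N,\sqrt T))$. Choose
$$
\max(1,N/\sqrt T)\ll c^2\ll N/F .
$$
Then $r\to0$ and $c\to\infty$. The $F$ largest eigenvalues contribute at most $Fc^2/N\to0$ to $V(c)$, and the others are bounded, so $V(c)\to V^*$. By eigenvalue interlacing, $V^*$ is the limit of the average idiosyncratic variance $N^{-1}\mathrm{tr}\,\Omega$. Our estimator attains it at any ratio of $N$ to $T$.

Without spillovers, the best unbiased estimator has variance $1/(\Sigma^{-1})_{ii}$. When this does not depend on $i$, it is the harmonic mean of the eigenvalues. An unknown network replaces it by the arithmetic mean of the non-diverging eigenvalues.

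**Example 3** (Pairs). Group the units in pairs $(j,j')$, and let $y_{j,t}=\varepsilon_{j,t}+\varepsilon_{j',t}/2$ with standard normal shocks. The eigenvalues are $9/4$ and $1/4$. As $N\to\infty$, the population version of ordinary SCM puts weight $0.8$ on the partner. It has variance $0.45$ and misses 40 percent of the effect, whichever unit is treated. By Theorem 2, no rule with that variance has worst-case bias below $0.34K$. Our estimator is asymptotically unbiased with variance $V^*=1.25$.

## 4 Statistical Inference

### 4.1 A typical treated unit

Following Andrews (2003) and Cao and Dowd (2019), we take critical values from the pre-treatment residuals $\widehat u_{j,t}=y_{j,t}(0)-\widehat a_j-Y_t(0)'\widehat b_j$. For $\tau\in(0,1)$, let $\widehat q_j$ be the empirical $(1-\tau)$-quantile of $|\widehat u_{j,1}|,\dots,|\widehat u_{j,T}|$. The interval for the effect on unit $j$ is $\widehat\alpha_j\pm\widehat q_j$.

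**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $u_{j,t}$ has a density bounded by $C_0$. When unit $i$ is treated,*
$$
\Big|\Pr\big(|\widehat\alpha_j-\alpha_j^{(i)}|\le\widehat q_j\big)-(1-\tau)\Big|\le C\big(r^{1/4}+\zeta_i^{1/2}\big).
$$
*The average of the right-hand side over $i$ is at most $C\{r^{1/4}+(K/c)^{1/2}\}$.*

The interval covers the realized effect, including in nonlinear models. Its coverage tends to $1-\tau$ for all but $o(N)$ treated units when $r\to0$ and $K/c\to0$.

### 4.2 A given treated unit

In an application the treated unit is fixed, and it may be an influential one. Under Gaussian shocks, the exceptions in Theorem 1 cannot be removed.

**Proposition 2.** *In the Gaussian model of Section 3.2, fix $i$. Any estimator with $\sup_\Gamma\mathrm{Var}_{\Gamma,i}(\widetilde\alpha_i)\le s^2$ satisfies*
$$
\sup_\Gamma|E_{\Gamma,i}\,\widetilde\alpha_i-\Gamma_{ii}|\ge K(\sqrt{\Sigma_{ii}}-s).
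$$

An estimator that is unbiased for a prespecified unit thus gains nothing from the controls. The reason is that second moments cannot tell whether the unit follows the controls or leads them. Fourth moments can.

**Condition EK** (excess kurtosis). *$\eta_t=0$ and $X_{T+1}-EX_{T+1}=\sum_{k\ge1}\phi_k\varepsilon_k$ for fixed vectors $\phi_k\in\mathbb R^N$. The shocks are independent with mean zero, variance one and fourth cumulants $\kappa_k\in[0,C_0]$. The first $N$ are the units' own shocks, and $\alpha^{(i)}=\theta_i\phi_i$ with $|\theta_i|\le K$.*

Normal shocks and scale mixtures of normals have $\kappa_k\ge0$. The number of common and lagged shocks is unrestricted.

For $\omega>0$, call unit $i$ *$\omega$-visible* if $\kappa_i(h_i'\phi_i)^4\ge\omega$. This means that its own shock contributes at least $\omega$ to the fourth cumulant of its residual.

Visibility does not require weak spillovers. In Example 1, use simplex weights, let the own shocks have variance one, and suppose $\sum_l|W_{jl}|\le\rho<1$ for all $j$. The equation $\phi_i=W\phi_i+e_i$ shows that the $i$th entry of $\phi_i$ is the largest in absolute value and has absolute value at least $1/(1+\rho)$. It also shows that the other entries are at most $\rho$ times as large. Hence $|h_i'\phi_i|\ge(1-\rho)/(1+\rho)$ for every unit, even one with $W_{ji}=\rho$ for all $j\ne i$.

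Let $\gamma_i=h_i'\alpha^{(i)}$ be the expected gap between unit $i$ and its population synthetic control. For $w\in\mathbb R^N$ and $z_t=w'(X_t-EX_t)$, define
$$
Q_i(w)=E[u_{i,t}^2z_t^2]-E[u_{i,t}^2]E[z_t^2]-2(E[u_{i,t}z_t])^2 .
$$

**Lemma 2.** *Suppose Assumption 2 and Condition EK hold and unit $i$ is $\omega$-visible. Then, for every $w$,*
$$
|w'\alpha^{(i)}|\le|\gamma_i|\sqrt{Q_i(w)/\omega}.
$$

The cumulant $Q_i(w)$ depends only on the pre-treatment distribution. If $Q_i(e_j)=0$, unit $j$ is a pure donor. If $Q_i(b_i)=0$, the synthetic control has no spillover bias. Neither conclusion depends on the value of $\omega$.

Let $\widehat Q_i$ be the sample version of $Q_i(b_i)$, computed from $\widehat u_{i,t}$ and the demeaned series $Y_t'\widehat b_i$ for $t\le T$. Given a lower bound $\omega$ chosen by the researcher, define
$$
\widehat R_i=\sqrt{(\widehat Q_i)_+/\omega},\qquad \widehat\ell_i=\widehat R_i\big(|\widehat\alpha_i|+\widehat q_i\big).
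$$
The proposed interval for the direct effect is $\widehat\alpha_i\pm(\widehat q_i+\widehat\ell_i)$.

**Theorem 4.** *Suppose Assumption 2 and Condition EK hold, $K$ and $\omega$ are fixed, and $r\to0$.*

*(a) Along any sequence of $\omega$-visible treated units $i$ for which $u_{i,t}$ has a density bounded by $C_0$,*
$$
\liminf\Pr\big(|\widehat\alpha_i-\alpha_i^{(i)}|\le\widehat q_i+\widehat\ell_i\big)\ge1-\tau .
$$

*(b) Suppose also that the conditions of Proposition 1 hold, the eigenvalue distribution converges, and $V(c)\to V^*$. Then $\widehat\ell_i\to_p0$ uniformly over a set of $N-o(N)$ treated units.*

Part (a) allows $N$ to be fixed or growing. Part (b) says that the correction is asymptotically free for almost all units: the interval reduces to that of Theorem 3, centered at an efficient estimator.

## 5 Discussion

### 5.1 Selection on time-varying unobservables

Stationarity rules out adopting the policy just when common factors shift. With affine weights this can be relaxed. In a factor model, a shift of $\delta$ in the standardized factors moves the outcomes by $\Lambda\delta$. Since $\Lambda\Lambda'\preceq\Sigma$, this equals $\Sigma^{1/2}v$ for some $v$ with $\|v\|\le\|\delta\|$.

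**Proposition 3.** *In the setting of Theorem 1 with affine weights, add $\Sigma^{1/2}v$ to all potential outcomes at $T+1$, for a fixed $v$. The error bound for coordinate $j$ increases by at most $Cr\|v\|+\chi_j$, where*
$$
\frac1N\sum_j\chi_j^2\le\frac{(c+5\sigma^2/c)^2\|v\|^2}{N}.
$$

When $c\to\infty$, $c^2/N\to0$ and $r\to0$, the estimator therefore removes bounded factor shifts and spillover bias at the same time, for almost all units.

### 5.2 Multiple treated units and post-treatment periods

Under Condition LN, effects add. If a set $\mathcal S$ of $M$ units is treated, the proofs of Theorems 1 and 3 apply with $\sum_{i\in\mathcal S}\zeta_i$ in place of $\zeta_i$. The average of this sum over $\mathcal S$ is at most $\sqrt5MK\sigma^2/c$. With $c^2$ proportional to $N$, it vanishes when $M=o(\sqrt N)$.

This order is sharp for weights that sum to one. If $y_j=\varepsilon_j+N^{-1/2}\sum_k\varepsilon_k$, shifting $M$ shocks by $\theta$ adds $\theta M/\sqrt N$ to every outcome, and all such weights difference that amount out.

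In Example 1 with serially independent shocks, a policy maintained for $S$ periods shifts $S$ shocks of the treated unit. By Cauchy–Schwarz, (1) holds for the effects at $T+S$ with $SK^2$ in place of $K^2$. Theorems 1 and 3 hold with the same substitution.

### 5.3 The role of the assumptions

The policy may have an additional effect of any size on the treated unit's outcome, provided that this part does not propagate. It cancels from the error in the direct effect, because a unit has zero weight in its own synthetic control. The usual model without spillovers is therefore covered.

Monotonicity cannot simply be dropped. Let the shocks be independent random signs, let $y_j$ equal $\prod_k\varepsilon_k$ plus independent noise, and let the policy set $\varepsilon_i^*=1$. Then $K=1$. Whichever unit is treated, with probability one half all outcomes move by the same amount, $2$ or $-2$, which weights summing to one cannot detect.

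Finally, the results are theoretical. We have not studied performance in short panels, where fourth cumulants will be imprecise. We also do not claim that the requirement $F=o(\sqrt T)$ for efficiency in Section 3.3 is necessary.

## Supplement: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Bars over time series denote pre-treatment means. Without loss of generality $EX_t=0$. Assumption 2(d) gives $T^{-1/2}\le\sigma^2r$.

We use the inequality of Davydov (1968): if $U$ and $U'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $m$, and $1/p+1/q=1/2$, then $|\mathrm{Cov}(U,U')|\le12\,m^{1/2}\|U\|_p\|U'\|_q$.

**Proof of Lemma 1.** Work conditionally on $\xi$ and fix $w\in\mathbb R^N$. Let
$$
g_i(x)=E[w'\Phi(\xi,x,\varepsilon_{-i})]-E[w'Y_{T+1}(0)].
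$$
Then $g_i(\varepsilon_i)$ is the projection of $w'Y_{T+1}(0)$ on the mean-zero functions of $\varepsilon_i$. These $N$ spaces are orthogonal by independence, so Bessel's inequality gives
$$
\sum_i\|g_i(\varepsilon_i)\|_2^2\le\mathrm{Var}(w'Y_{T+1}(0)).
$$
Since $\varepsilon_i^*$ is independent of $\varepsilon_{-i}$, we have $w'\bar\alpha^{(i)}=Eg_i(\varepsilon_i^*)$. Under Condition LN this is $\theta_i$ times the slope of $g_i$. Under Condition MN it is $E[g_i(\varepsilon_i)(L_i(\varepsilon_i)-1)]$. In both cases $|w'\bar\alpha^{(i)}|\le K\|g_i(\varepsilon_i)\|_2$, which proves (a).

Given $\xi$, the effect $\alpha^{(i)}_j$ is constant under Condition LN and has constant sign under Condition MN. This proves (b).

For the converse, let $Y_t(0)=K^{-1}\Gamma\varepsilon_t+f_t$. Take $\varepsilon_t\sim N(0,I)$ and $f_t\sim N(0,\Sigma-K^{-2}\Gamma\Gamma')$, independent of each other and over time, and set $\theta_i=K$. ∎

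**Lemma S.1.** *Under Assumption 2, for every $j$:*

*(a) $\mathrm{Var}(u_{j,t})+c^2\|b_j\|^2\le5\sigma^2$ and $E\|\widehat b_j\|^2\le5\sigma^2/c^2$;*

*(b) $E\|\widehat b_j-b_j\|^2\le Cr^2/N$;*

*(c) $E|\widehat u_{j,t}-u_{j,t}|\le Cr$ for every $t$, including post-treatment periods.*

**Proof.** Let $\widehat\Sigma=T^{-1}\sum_{t\le T}(X_t-\bar X)(X_t-\bar X)'$. The time effects cancel because the weights sum to one. After profiling out the intercept, $\widehat b_j$ minimizes $(e_j-b)'\widehat\Sigma(e_j-b)+c^2\|b\|^2$.

(a) Let $\bar w_j=(\mathbf 1-e_j)/(N-1)$ be the equal weights. The population objective at $\bar w_j$ is at most $4\sigma^2+c^2/(N-1)\le5\sigma^2$. The same bound holds for the expected sample objective, since $E\widehat\Sigma\preceq\Sigma$. Both claims follow by optimality.

(b) Put $d=\widehat b_j-b_j$ and $\Delta=\widehat\Sigma-\Sigma$. The first-order conditions on the convex set $\mathcal W^{(j)}$ give
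$$
d'\{c^2\widehat b_j-\widehat\Sigma(e_j-\widehat b_j)\}\le0\le d'\{c^2b_j-\Sigma h_j\}.
$$
Subtracting yields $d'(\widehat\Sigma+c^2I)d\le d'\Delta h_j$, so $\|d\|\le\|\Delta h_j\|/c^2$.

Let $x_t$ be any coordinate of $X_t$, and write $u_t=u_{j,t}$. The corresponding coordinate of $\Delta h_j$ is
$$
T^{-1}\sum_{t\le T}(x_tu_t-Ex_tu_t)-\bar x\bar u.
$$
Both $x_t$ and $u_t$ have $L^8$ norm at most $C$. The first term thus has second moment at most $C/T$, by Davydov's inequality with $p=q=4$. For $t_1\le t_2\le t_3\le t_4$, the same inequality with $(p,q)=(8,8/3)$ gives $|Ex_{t_1}x_{t_2}x_{t_3}x_{t_4}|\le Cm_{t_2-t_1}^{1/2}$. Hence $E\bar x^4\le C/T$. Likewise $E\bar u^4\le C/T$, so $E\bar x^2\bar u^2\le C/T$. Therefore $E\|d\|^2\le CN/(c^4T)=Cr^2/N$.

(c) We have
$$
\widehat u_{j,t}-u_{j,t}=-\bar u-d'(X_t-\bar X).\tag{S.1}
$$
Here $E\bar u^2\le C/T$ and $E\|X_t-\bar X\|^2\le4N\sigma^2$. Apply Cauchy–Schwarz and (b). ∎

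**Proof of Theorem 1.** When unit $i$ is treated,
$$
\widehat\alpha_j-\alpha_j^{(i)}=\widehat u_{j,T+1}-\widehat b_j'\alpha^{(i)}.
$$
The weights are functions of $\xi$. By Lemma 1(b),
$$
E\big[\,|\widehat b_j'\alpha^{(i)}|\mid\xi\big]\le\sum_l|\widehat b_{j,l}|\,|\bar\alpha_l^{(i)}|\le\|\widehat b_j\|\,\|\bar\alpha^{(i)}\| .
$$
By Cauchy–Schwarz and Lemma S.1(a), $E|\widehat b_j'\alpha^{(i)}|\le\zeta_i$, where $\zeta_i^2=5\sigma^2c^{-2}E\|\bar\alpha^{(i)}\|^2$. Taking traces and expectations in Lemma 1(a),
$$
\sum_iE\|\bar\alpha^{(i)}\|^2\le K^2E\,\mathrm{tr}\,\mathrm{Var}(X_{T+1}\mid\xi)\le K^2N\sigma^2 .
$$
Lemma S.1(c) completes the proof. ∎

**Proof of Theorem 2.** (a) The average variance is $N^{-1}\mathrm{tr}(H_c\Sigma H_c)=V(c)$. The feasible effect matrices are $\Gamma=K\Sigma^{1/2}O$ with $\|O\|\le1$. The bias for unit $i$ is $-K(JO)_{ii}$, where $J=(I-H_c)\Sigma^{1/2}$ is positive semidefinite with eigenvalues $(\sqrt{\mu_k}-c)_+$. For a suitable diagonal sign matrix $D$,
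$$
\sum_i|(JO)_{ii}|=\mathrm{tr}(JOD)\le\mathrm{tr}\,J,
$$
with equality at $O=I$. Hence $\mathsf{Bias}=\beta(c)$.

(b) Consider $\Gamma_\theta=\theta\Sigma H_c$ for $|\theta|\le K/c$. These matrices are feasible because $\Sigma H_c^2\preceq c^2I$. When unit $i$ is treated, $Y_{T+1}\sim N(\theta\Sigma H_ce_i,\Sigma)$, and the pre-treatment data carry no information about $\theta$. This is an exponential family with Fisher information $v_i=(H_c\Sigma H_c)_{ii}$, and $N^{-1}\sum_iv_i=V(c)$.

Let $\psi(\theta)=N^{-1}\sum_iE_{\Gamma_\theta,i}\,\widetilde\alpha_i$. Finite variance permits differentiation under the integral. The Cramér–Rao and Cauchy–Schwarz inequalities give
$$
|\psi'(\theta)|\le\frac1N\sum_i\sqrt{v_i\,\mathrm{Var}_{\Gamma_\theta,i}(\widetilde\alpha_i)}\le\sqrt{V(c)\,\mathsf{Var}(\widetilde\alpha)} .
$$
The average direct effect is $\theta N^{-1}\mathrm{tr}(\Sigma H_c)$, and
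$$
\frac1N\mathrm{tr}(\Sigma H_c)=\frac1N\sum_k\min(\mu_k,c\sqrt{\mu_k})=V(c)+\frac cK\beta(c).
$$
At both $\theta=\pm K/c$, the value $\psi(\theta)$ lies within $\mathsf{Bias}(\widetilde\alpha)$ of this average effect. Comparing the two endpoints,
$$
\frac{2K}c\Big(V(c)+\frac cK\beta(c)\Big)\le2\,\mathsf{Bias}(\widetilde\alpha)+\frac{2K}c\sqrt{V(c)\,\mathsf{Var}(\widetilde\alpha)} .
$$
Rearranging proves (b).

(c) For fixed $c$, weak convergence gives $V(c)\to\int\min(\mu,c^2)\,d\nu$. If $\mathsf{Bias}\to0$, part (b) shows that $\liminf\mathsf{Var}$ is at least this integral. Let $c\to\infty$. ∎

**Proof of Proposition 1.** Let $n$ be the number of eigenvalues above $c^2$, so $n\le N\sigma^2/c^2=o(N)$. Let $P$ project on the span of their eigenvectors and $\mathbf 1$. Then $\sum_jP_{jj}^2\le\mathrm{tr}\,P\le n+1$. Define
$$
\tilde b_j=Pe_j-P_{jj}(e_j-\bar w_j).
$$
Its $j$th entry is zero, and its entries sum to one because $P\mathbf 1=\mathbf 1$. Direct calculation gives
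$$
\|\tilde b_j\|^2=P_{jj}-P_{jj}^2+\frac{1-(1-P_{jj})^2}{N-1}\le P_{jj}+\frac1{N-1}.
$$
The average penalty at $\tilde b_j$ is thus at most $c^2n/N+o(1)$.

Next, $e_j-\tilde b_j=(I-P)e_j+P_{jj}(e_j-\bar w_j)$. By Minkowski's inequality,
$$
\Big(\frac1N\sum_j(e_j-\tilde b_j)'\Sigma(e_j-\tilde b_j)\Big)^{1/2}\le\Big(\frac1N\sum_{\mu_k\le c^2}\mu_k\Big)^{1/2}+2\sigma\sqrt{\frac{n+1}N}.
$$
The average objective at $\tilde b_j$ is therefore at most $V(c)+o(1)$. By optimality of $b_j$, it bounds $N^{-1}\sum_j\mathrm{Var}(u_{j,t})$. ∎

**Lemma S.2.** *Suppose Assumption 2 holds and $u_{j,t}$ has a density bounded by $C_0$. For any random variable $Z\ge0$,*
$$
|\Pr(Z\le\widehat q_j)-(1-\tau)|\le C\Big\{r^{1/4}+\big(E\big|Z-|u_{j,T+1}|\big|\big)^{1/2}\Big\}.
$$

**Proof.** Let $G$ be the distribution function of $|u_{j,t}|$, which is $2C_0$-Lipschitz. Let $\widetilde G$ and $\widehat G$ be the empirical distribution functions of $|u_{j,t}|$ and $|\widehat u_{j,t}|$ over $t\le T$.

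Davydov's inequality gives $\mathrm{Var}\,\widetilde G(x)\le C/T$ for each $x$. Using a grid of $n$ quantiles of $G$,
$$
E\sup|\widetilde G-G|\le C\sqrt{n/T}+1/n.
$$
With $n=\lceil T^{1/3}\rceil$, this is at most $CT^{-1/3}\le C\sqrt r$. For any $\epsilon>0$,
$$
\sup|\widehat G-G|\le\sup|\widetilde G-G|+2C_0\epsilon+\frac1T\sum_{t\le T}1\{|\widehat u_{j,t}-u_{j,t}|>\epsilon\}.
$$
Take $\epsilon=\sqrt r$. Lemma S.1(c) and Markov's inequality give $E\sup|\widehat G-G|\le C\sqrt r$.

Since $G$ is continuous, $|G(\widehat q_j)-(1-\tau)|\le\sup|\widehat G-G|$, and $U=G(|u_{j,T+1}|)$ is uniform on $[0,1]$. Put
$$
\delta=\sup|\widehat G-G|+2C_0\big|Z-|u_{j,T+1}|\big|.
$$
If $U<1-\tau-\delta$, then $G(Z)<G(\widehat q_j)$, so $Z<\widehat q_j$. Similarly, $U>1-\tau+\delta$ implies $Z>\widehat q_j$. The coverage error is therefore at most $\Pr(|U-(1-\tau)|\le\delta)\le2x+E\delta/x$ for every $x>0$. Minimize over $x$. ∎

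**Proof of Theorem 3.** The bound is trivial if $r>1$. Otherwise apply Lemma S.2 with $Z=|\widehat\alpha_j-\alpha_j^{(i)}|$ and use Theorem 1. The statement about the average follows from Jensen's inequality. ∎

**Proof of Proposition 2.** Take $\Gamma_\theta=\theta\Sigma e_ie_i'$ with $|\theta|\le K/\sqrt{\Sigma_{ii}}$. It is feasible because $\Sigma e_ie_i'\Sigma\preceq\Sigma_{ii}\Sigma$. The direct effect is $\theta\Sigma_{ii}$ and the Fisher information is $\Sigma_{ii}$. By the Cramér–Rao inequality, the mean of the estimator has derivative at most $s\sqrt{\Sigma_{ii}}$. Compare the two endpoints as in the proof of Theorem 2(b). ∎

**Proof of Lemma 2.** The series in Condition EK converges in $L^4$, since the $\kappa_k$ are bounded. The quantity $Q_i(w)$ is the joint cumulant of $(u_{i,t},u_{i,t},z_t,z_t)$, and cumulants add over independent summands. By stationarity,
$$
Q_i(w)=\sum_k\kappa_k(h_i'\phi_k)^2(w'\phi_k)^2.\tag{S.2}
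$$
All terms are nonnegative. Keeping only the term $k=i$ gives
$$
(h_i'\phi_i)^2Q_i(w)\ge\kappa_i(h_i'\phi_i)^4(w'\phi_i)^2\ge\omega\,(w'\phi_i)^2 .
$$
Multiply by $\theta_i^2$. ∎

**Proof of Theorem 4.** Write $u_t=u_{i,t}$, $z_t=b_i'X_t$ and $d=\widehat b_i-b_i$. Since $u_t+z_t$ is the $i$th coordinate of $X_t$, both series have $L^8$ norm at most $C$.

We first show that $\widehat Q_i-Q_i(b_i)\to_p0$ uniformly in $i$. Let $\widehat z_t=\widehat b_i'(X_t-\bar X)$, so that $\widehat z_t-z_t=-\bar z+d'(X_t-\bar X)$. We have $E\|X_t-\bar X\|^4\le CN^2$. By (S.1) and Lemma S.1(b), the differences $\widehat u_{i,t}-u_t$ and $\widehat z_t-z_t$ are $O_p(r)$ in empirical $L^4$ norm. By Hölder's inequality, it suffices to consider the sample moments of $(u_t,z_t)$.

The sample second moments converge by Davydov's inequality. The sample mean of $\min(u_t^2z_t^2,L)$ has variance at most $CL^2/T$, and the truncation error has expectation at most $C/L$. Taking $L=T^{1/4}$ proves the claim. Consequently $\widehat R_i-R_i\to_p0$ uniformly in $i$, where $R_i=\sqrt{Q_i(b_i)/\omega}$ is bounded.

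Next,
$$
\widehat\alpha_i-\gamma_i=\widehat u_{i,T+1}-d'\alpha^{(i)}.
$$
Since $\phi_i\phi_i'\preceq\Sigma$, we have $\|\alpha^{(i)}\|\le K\sigma\sqrt N$ and $|\gamma_i|\le CK$. Lemma S.1 then gives, for every unit,
$$
E|\widehat\alpha_i-\gamma_i-u_{T+1}|\le C(1+K)r.\tag{S.3}
$$

(a) Let $Z=|\widehat\alpha_i-\gamma_i|+(R_i-\widehat R_i)_+|\gamma_i|$. The second term is bounded and tends to zero in probability. By (S.3) and Lemma S.2, $\Pr(Z\le\widehat q_i)\to1-\tau$. On this event $|\gamma_i|\le|\widehat\alpha_i|+\widehat q_i$. Since $\alpha_i^{(i)}=\gamma_i+b_i'\alpha^{(i)}$, Lemma 2 gives
$$
|\widehat\alpha_i-\alpha_i^{(i)}|\le|\widehat\alpha_i-\gamma_i|+R_i|\gamma_i|\le Z+\widehat R_i|\gamma_i|\le\widehat q_i+\widehat\ell_i .
$$

(b) By (S.3) and the bound $\widehat q_i\le(\tau T)^{-1}\sum_{t\le T}|\widehat u_{i,t}|$, the factor $|\widehat\alpha_i|+\widehat q_i$ is $O_p(1)$ uniformly in $i$. By Markov's inequality, it suffices to show that $N^{-1}\sum_iQ_i(b_i)\to0$.

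Let $B$ have rows $b_i'$, and put $H=I-B$. Let $\mathcal L=\{k:\|\phi_k\|^2>c\}$. Because $\sum_k\|\phi_k\|^2\le N\sigma^2$, we have $|\mathcal L|\le N\sigma^2/c=o(N)$.

For $k\notin\mathcal L$, Lemma S.1(a) gives $(b_i'\phi_k)^2\le C/c$. For all $k$, $(b_i'\phi_k)^2\le\mathrm{Var}(z_t)\le C$. Also $\sum_k(h_i'\phi_k)^2=\mathrm{Var}(u_t)\le C$. Hence (S.2) implies
$$
\frac1N\sum_iQ_i(b_i)\le\frac Cc+\frac CN\sum_{k\in\mathcal L}\|H\phi_k\|^2 .
$$
Let $\Pi$ project on the span of $\{H\phi_k:k\in\mathcal L\}$. Since $\Sigma=\sum_k\phi_k\phi_k'$,
$$
\frac1N\sum_{k\in\mathcal L}\|H\phi_k\|^2\le\frac1N\mathrm{tr}(H\Sigma H')-\frac1N\mathrm{tr}\{(I-\Pi)H\Sigma H'\}.\tag{S.4}
$$
The first term on the right is at most $V^*+o(1)$ by Proposition 1.

The second is the variance of the rule $(I-\Pi)HY_{T+1}$ in the Gaussian model with the same $\Sigma$. Write $(I-\Pi)H=I-\widetilde B$, where $\widetilde B=\Pi+(I-\Pi)B$. Then
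$$
\|\widetilde B\|_F^2\le|\mathcal L|+5\sigma^2N/c^2=o(N).
$$
The bias of this rule is at most $\sup_\Gamma N^{-1}\|\widetilde B\|_F\|\Gamma\|_F\le K\sigma\|\widetilde B\|_F/\sqrt N\to0$. By Theorem 2(c), its variance is at least $V^*-o(1)$. The left side of (S.4) therefore tends to zero. ∎

**Proof of Proposition 3.** The shift adds $(e_j-\widehat b_j)'\Sigma^{1/2}v$ to the error. Since $\|\Sigma^{1/2}v\|\le\sigma\sqrt N\|v\|$, Lemma S.1(b) bounds its expected absolute value by $Cr\|v\|+\chi_j$, with $\chi_j=|h_j'\Sigma^{1/2}v|$.

Let $\Theta$ be the inverse of the compression of $\Sigma+c^2I$ to $\mathbf 1^\perp$, extended by zero on $\mathbf 1$. The vector $h_j$ minimizes $h'(\Sigma+c^2I)h$ subject to $\mathbf 1'h=0$ and $e_j'h=1$. Thus $h_j=\Theta e_j/\Theta_{jj}$, and the minimum is $1/\Theta_{jj}\le c^2+5\sigma^2$ by Lemma S.1(a). Moreover, $\Theta\Sigma\Theta\preceq\Theta\preceq c^{-2}I$. Hence
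$$
\sum_j\chi_j^2\le(c^2+5\sigma^2)^2\|\Theta\Sigma^{1/2}v\|^2\le(c+5\sigma^2/c)^2\|v\|^2 .\qquad ∎
$$
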